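# A short proof of the minimax rate for randomized trials with rare outcome arrival

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a recent minimax theorem for the average treatment effect in a balanced randomized trial with $n$ independent records, a binary outcome, a binary surrogate, and $d$ baseline categories. Outcomes are missing at random, and arrive with probability at least $q>0$ in every occupied cell. The theorem bounds the minimax squared error by a universal multiple of
$$r_{n,d,q}=\min\Big\{1,\ \frac1{nq}+\Big(\frac{d}{nq\log(e+nq)}\Big)^2\Big\},$$
and shows that this order is optimal when $q\log^2(e+nq)\le 1/64$. Our estimator weights each cell mean according to the time of the cell's first arrival, and does not use $q$. Our lower bound applies Taylor's theorem to one category at a time, under an explicit binomial prior. The same lemmas recover the optimal length of honest intervals under the same restriction on $q$. A modified prior determines the order of the minimax squared error for every $0<q\le1$.

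## 1 Introduction

When outcomes arrive selectively and baseline categories are numerous, many cells of a trial contain participants but no outcome. These cells can bias the usual imputation estimator by an amount of order $\min\{1,d/N\}$, where $N=nq$. The manuscript cited here as [Source] shows that a factor $\log(e+N)$ can be gained, and that under rare arrival no more can be gained [Source, Theorems 4 and 6]. This note reproves that result with universal constants, for all $n$ and $d$, and against all randomized estimators.

The upper bound rests on a change of variable. Cut half of the sample into $k$ blocks, and let $t$ be the probability that a given cell has no arrival in one block. The event that it has no arrival in the first $v$ blocks has probability $t^v$. Every polynomial of degree $k$ in $t$ is therefore estimated without bias by a combination of indicators. Since $t\in[0,1]$ for every cell, one Chebyshev polynomial serves all cells. No pilot test, Poisson sample size, or factorial moment is needed.

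The lower bound controls bias alone. Give each category a treatment effect of $\pm1$, tied to its arrival probability through the parity of a binomially weighted integer. Reversing one sign moves the mean of the target more than it can move the mean of any bounded estimator. Summing over categories gives the bound. This step uses no best-approximation theory, duality, or concentration of the target.

Sections 2 and 3 cover earlier work and the model, and Sections 4–7 state and discuss the results. Appendices A–C contain the whole proof of the main theorem. Appendix D treats intervals and unrestricted arrival floors.

## 2 Related work

The model and the main theorem are due to [Source]. Its estimator splits a Poisson prefix into three streams and chooses, cell by cell, between a ratio and a factorial-count polynomial [Source, Algorithm 1 and Theorem 9]. Its converse computes the best polynomial approximation to $1/z$, extracts priors by alternation, and compares two augmented experiments [Source, Lemmas 6–7 and Theorem 12]. We keep two of its ingredients. One is the Chebyshev quotient, which we evaluate at a different variable. The other is the use of equal-mass categories with arrival probabilities $qz$, for $z$ up to order $\log^2(e+N)$.

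For observational data with fixed positivity, Zeng et al. [2026, Theorem 2] prove the lower rate $n^{-1}+d^2/(n\log n)^2$ for $d\lesssim n\log n$, using duality and fuzzy hypotheses. Tan and Syrgkanis [2026, Section 6.2] report a matching estimator that treats heavy and light cells separately. These methods descend from Jiao et al. [2015] and Wu and Yang [2016, 2019].

The estimator closest in form to ours is that of Ma et al. [2021]. They multiply an empirical mean by a Chebyshev weight that depends on a Poisson count, in a problem with known target weights. Cancelling bias by combining several sample sizes is the generalized jackknife of Schucany et al. [1971], and our weight can be read as such a combination.

Our priors adapt the dual polynomial for OR of Špalek [2008, Section 3], who credits ideas of Buhrman and Szegedy. That construction places alternating binomial weights on the squares and adds a node to obtain inverse-square decay. The further reweighting in Appendix D is the change of measure used by Wu and Yang [2019] and Zeng et al. [2026]. The view of bias as a polynomial approximation error appears in Paninski [2003], and changing one coordinate at a time is the standard hybrid argument. The one-cell bound is a Cauchy–Schwarz argument of the kind in Brown and Low [1996]. The interval proof uses the length identity of Pratt [1961]. No result from these papers is assumed in the proofs.

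## 3 Experiment, identification, and risk

Let $n,d\ge1$ be integers and $0<q\le1$. A full record consists of a category $X\in\{0,\dots,d-1\}$ and binary variables $A,S(0),S(1),Y(0),Y(1),R$. Put $S=S(A)$ and $Y=Y(A)$. The record's *cell* is $J=(A,X,S)$, which has $4d$ possible values.

**Definition 1 (Model).** The class $\mathcal M_{d,q}$ consists of the laws $P$ satisfying:

- **(Randomization.)** $A$ is a fair coin independent of $(X,S(0),S(1),Y(0),Y(1))$.
- **(Missing at random.)** $R$ and $Y$ are independent given $J$.
- **(Arrival floor.)** $P(R=1\mid J=j)\ge q$ whenever $P(J=j)>0$.

We observe $n$ independent copies of $(X,A,S,R,RY)$. The target is $\tau(P)=E_P[Y(1)-Y(0)]$.

**Definition 2 (Minimax risk).** With $T$ ranging over all possibly randomized estimators with values in $[-1,1]$, let
$$\mathfrak R_{n,d,q}=\inf_T\sup_{P\in\mathcal M_{d,q}}E_P[(T-\tau(P))^2].$$

**Definition 3 (Scales).** Put $N=nq$, $\ell=\log(e+N)$, and
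$$s_1=\min\{1,N^{-1/2}\},\qquad s_2=\min\Big\{1,\frac d{N\ell}\Big\},\qquad r_{n,d,q}=\min\Big\{1,\frac1N+\Big(\frac d{N\ell}\Big)^2\Big\}.$$
Thus $r_{n,d,q}\le s_1^2+s_2^2$.

The following restriction is imposed only where it is named.

**Assumption 1 (Rare arrival).** $q\ell^2\le1/64$.

We work with the single binary variable $Z=\mathbf 1\{Y=A\}$, which is observed when $R=1$. Lemma 1 shows that $\tau=2E[Z]-1$.

## 4 Point estimation across arrival regimes

The main theorem is [Source, Theorem 4], together with the attainment guarantee in [Source, Theorem 6].

**Theorem 1 (Matched minimax rate).** *Let $n,d\ge1$ and $0<q\le1$.*

- **(Attainment.)** *A deterministic estimator has squared-error risk at most $10^6\,r_{n,d,q}$ throughout $\mathcal M_{d,q}$.*
- **(Converse.)** *Under Assumption 1, $\mathfrak R_{n,d,q}\ge10^{-13}\,r_{n,d,q}$.*

Without Assumption 1, the category term acquires a factor $(1-q)^2$.

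**Theorem 2 (Every arrival floor).** *There are universal constants $0<c\le C<\infty$ such that, for all $n,d\ge1$ and $0<q\le1$,*
$$c\{s_1^2+(1-q)^2s_2^2\}\le\mathfrak R_{n,d,q}\le C\{s_1^2+(1-q)^2s_2^2\}.$$

Up to constants, Theorem 2 contains the large-alphabet, complete-arrival, and fixed-floor rates of [Source, Theorems 2, 3, and 5]. It also gives the order of the risk in the intermediate regimes left open in [Source, Section 9]. For example, when $d=n$ and $1-q=1/\log n$, the risk has order $\log^{-4}n$. The envelope of [Source, Theorem 1] has order $\log^{-2}n$ there.

## 5 A constructive estimator

Let $T_k$ be the Chebyshev polynomial defined by $T_k(\cos\varphi)=\cos k\varphi$, and define $c_1,\dots,c_k$ by
$$Q(t)=\frac{t\,\{1-T_k(t)\}}{k^2(1-t)}=\sum_{v=1}^kc_vt^v. \tag{1}$$

**Algorithm 1 (First-arrival imputation).** If $n=1$, output $\hat\tau=0$. Otherwise:

1. Set $k=1+\lfloor\log_{81}\min\{n,d\}\rfloor$, $h=\lfloor n/(2k)\rfloor$, and $m=kh$.
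2. Let $\bar Z_j$ be the average of $Z$ over the arrivals in cell $j$ among the first $m$ records. Set $\bar Z_j=0$ if there are none.
3. Let $I_{jv}$ indicate that cell $j$ has no arrival among the first $vh$ records, and put
$$W_j=\sum_{v=1}^kc_v(1-I_{jv}).$$
4. Impute the missing values among the remaining records:
$$\hat\theta=\frac1{n-m}\sum_{i>m}\big\{R_iZ_i+(1-R_i)W_{J_i}\bar Z_{J_i}\big\}.$$
Output $\hat\tau$, the projection of $2\hat\theta-1$ onto $[-1,1]$.

The weight $W_j$ depends only on the block containing the first arrival in cell $j$. The estimator does not depend on $q$ and takes $O(n+d)$ arithmetic operations.

**Theorem 3 (Risk of first-arrival imputation).** *For all $n,d\ge1$, $0<q\le1$, and $P\in\mathcal M_{d,q}$,*
$$E_P[(\hat\tau-\tau(P))^2]\le10^6\Big\{\frac1N+\Big(\frac{(1-q)d}{N\ell}\Big)^2\Big\}.$$

## 6 Honest intervals under rare arrival

Call a possibly randomized closed interval $\mathcal I\subseteq[-1,1]$ *honest* if it contains $\tau(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal M_{d,q}$. Let $\mathfrak L_{n,d,q,\alpha}$ be the infimum of the maximal expected length over honest intervals. The lemmas behind Theorem 1 also give the comparison of [Source, Theorem 7].

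**Theorem 4 (Honest interval length).** *For each $\alpha\in(0,1)$ there are constants $0<c_\alpha\le C_\alpha<\infty$ such that, for all $n,d\ge1$ and $0<q\le1$ satisfying Assumption 1,*
$$c_\alpha\sqrt{r_{n,d,q}}\le\mathfrak L_{n,d,q,\alpha}\le C_\alpha\sqrt{r_{n,d,q}}.$$

## 7 Discussion and limitations

The rate is attained here by a different estimator, so we make no claim about the mixed-count procedure of [Source] or its explicit envelope. We do not revisit its observational extension. The radius of our interval still requires $q$, and interval length outside Assumption 1 is not treated. The constants are not optimized. Unlike those of [Source], the proofs have not been machine-checked.

# Appendices

## A Identification and polynomial preliminaries

Fix $P\in\mathcal M_{d,q}$. Sums over $j$ run over occupied cells. Write $\theta=E[Z]$, $\kappa=(1-q)/q$, and
$$a_j=P(J=j,R=1),\qquad u_j=P(J=j,R=0),\qquad\mu_j=E[Z\mid J=j,R=1].$$

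**Lemma 1 (Identification).** *We have $a_j>0$, $u_j\le\kappa a_j$, $\tau=2\theta-1$, and $\theta=E[RZ]+\sum_ju_j\mu_j$.*

*Proof.* The first two claims follow from the arrival floor. Randomization gives
$$\theta=\tfrac12P(Y(1)=1)+\tfrac12P(Y(0)=0)=\tfrac12(1+\tau).$$
Since $Z$ is a function of $(J,Y)$, it is independent of $R$ given $J$. Hence $E[(1-R)Z]=\sum_ju_j\mu_j$. ∎

**Lemma 2 (Chebyshev weights).** *For $k\ge1$, the polynomial (1) satisfies*
$$\sum_vc_v=1,\qquad L:=\sum_v|c_v|\le\frac{3^{k-1}}k,\qquad0\le Q(t)\le\frac{2t}{k^2(1-t)}\quad(0\le t<1).$$

*Proof.* The first claim is $Q(1)=T_k'(1)/k^2=1$. The third follows from $|T_k|\le1$ on $[0,1]$. For the second, write $T_k(t)=\sum_vg_vt^v$. The recurrence $T_{k+1}=2tT_k-T_{k-1}$ gives $\sum_v|g_v|\le3^{k-1}$ by induction. Since $\sum_vg_v=T_k(1)=1$,
$$Q(t)=k^{-2}\sum_{v=1}^kg_v(t+\dots+t^v),$$
so $L\le k^{-2}\cdot k\cdot3^{k-1}$. ∎

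## B Lower bounds with all memberships observed

In the constructions below, an *effect* $Y(1)-Y(0)\in\{-1,1\}$ determines both potential outcomes. The assignment $A$ is always a fair coin independent of all other coordinates of the full record.

### B.1 A one-category family

**Lemma 3 (Sampling scale).** *For $|t|\le s_1$ there are laws $P_t\in\mathcal M_{d,q}$ with $\tau(P_t)=t$ such that every function $g$ of the sample satisfies $(E_{P_t}g)^2\le e\,E_{P_0}[g^2]$.*

*Proof.* Let $X=S(0)=S(1)=0$. Let the effect be $\pm1$ with mean $t$, and let $R$ be an independent Bernoulli$(q)$ variable. Then $2Z-1$ equals the effect. The likelihood ratio of one observed record against $P_0$ is $1+tR(2Z-1)$, with second moment $1+qt^2$. For the sample, the second moment is $(1+qt^2)^n\le e^{Nt^2}\le e$. Apply Cauchy–Schwarz. ∎

### B.2 A binomial parity prior

Let $K=\lceil\ell\rceil$, so that $2\le K\le2\ell$ and $NK\le e^{2K}\le8^K$. For integers $|i|\le K$, put $w_i=\binom{2K}{K+i}/\binom{2K}K$. Then $0<w_i\le w_0=1$. A finite difference of order $2K$ annihilates polynomials of lower degree, so
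$$\sum_{|i|\le K}(-1)^iw_i\,p(i)=0\qquad\text{whenever }\deg p<2K. \tag{2}$$

**Lemma 4 (Parity prior).** *There is a finitely supported random pair $(\xi,\varepsilon)\in[1,9K^2]\times\{-1,1\}$ such that $\gamma:=E[\varepsilon]\ge1/3$ and*
$$E[\varepsilon\xi^v]=0\qquad(1\le v\le K). \tag{3}$$

*Proof.* Draw $i\in\{-K,\dots,K\}$ with probability proportional to $w_i/(1+8i^2)$. Set $\xi=1+8i^2$ and $\varepsilon=(-1)^i$. Then (3) is (2) with $p(i)=(1+8i^2)^{v-1}$. The index $0$ has weight $1$, and the others have total weight at most $2\sum_{i\ge1}1/(8i^2)\le1/2$. Hence $\Pr(\varepsilon=1)\ge2/3$. ∎

### B.3 Reversing one category

Put $b_0=\min\{1/d,\ 10^{-5}/(NK)\}$, and note that
$$db_0\ge\tfrac12\,10^{-5}s_2. \tag{4}$$
Suppose Assumption 1 holds, and fix $0<b\le b_0$. For $z\in[0,9K^2]^d$ and $\sigma\in\{-1,1\}^d$, define $P_{z,\sigma}$ as follows.

- $X$ is uniform. Independently, $S(0)=S(1)=S$ with $\Pr(S=0)=db$.
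- On $\{S=1\}$, set $Y(0)=Y(1)=0$ and $R=1$.
- On $\{X=x,S=0\}$, the effect is $\sigma_x$ and $R$ is Bernoulli$(qz_x)$.

This is a probability law because $9qK^2\le36q\ell^2<1$, and its target is $b\sum_x\sigma_x$. The outcome is constant on each cell, so it is missing at random. Thus $P_{z,\sigma}\in\mathcal M_{d,q}$ when every $z_x\ge1$.

For $0\le i\le d$, let $E_{(i)}$ denote expectation in the following experiment. Draw independent copies $(\xi_x,\varepsilon_x)$ of the pair in Lemma 4. Set $z_x=\xi_x$, with $\sigma_x=-\varepsilon_x$ for $x<i$ and $\sigma_x=\varepsilon_x$ for $x\ge i$. Then draw $n$ records from $P_{z,\sigma}$. In this experiment,
$$E_{(i)}\tau=\gamma b(d-2i). \tag{5}$$

**Lemma 5 (One reversal).** *Under Assumption 1, every function $f$ of the sample with $|f|\le1$ satisfies $|E_{(i)}f-E_{(i+1)}f|\le b/3$ for $0\le i<d$.*

*Proof.* Condition on the parameters of all categories other than $i$. Let $F_\pm(y)$ be the expectation of $f$ when $z_i=y$ and $\sigma_i=\pm1$, and put $G=F_+-F_-$. The conditional difference to be bounded is $E[\varepsilon G(\xi)]$.

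At $y=0$, no outcome arrives from $\{X=i,S=0\}$, so $G(0)=0$. The law of one observed record is affine in $y$, and its derivative has $\ell^1$ norm $2bq$. The $v$th derivative of the $n$-fold product law is a sum of at most $n^v$ products, each of norm $(2bq)^v$. Hence $|G^{(K+1)}|\le2(2Nb)^{K+1}$ on $[0,9K^2]$.

Expand $G$ at $0$ to degree $K$. The Taylor polynomial has no constant term, so by (3) it contributes nothing to $E[\varepsilon G(\xi)]$. Using $(K+1)!\ge(K/e)^{K+1}$ on the remainder,
$$|E[\varepsilon G(\xi)]|\le\frac{2(18NbK^2)^{K+1}}{(K+1)!}\le2(50NbK)^{K+1}.$$
Since $NbK\le10^{-5}$, $NK\le8^K$, and $K\ge2$, the right side is at most
$$100\,NKb\,(0.0005)^K\le100\,b\,(0.004)^K\le b/3.\qquad∎$$

## C Proofs of the main results

### Proof of Theorem 3

For $n=1$ the risk is at most $1\le1/N$. Let $n\ge2$. Since $81^{k-1}\le\min\{n,d\}$, we have $n\ge2k$, and so $h\ge1$ and $n/4\le m\le n/2$. Lemma 2 and $k\le2^{k-1}$ give
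$$L^2k^2\le9^{k-1}\le\sqrt n\le2\sqrt m,\qquad L^2k^4\le36^{k-1}\le d. \tag{6}$$
Put $t_j=(1-a_j)^h\le e^{-ha_j}$, so that $E[I_{jv}]=t_j^v$. For $y>0$ we have $y/(e^y-1)\le1$ and $y^2e^{-y}\le1$. Together with $u_j\le\kappa a_j$, these give
$$u_jt_j\le\frac{u_jt_j}{1-t_j}\le\frac\kappa h,\qquad u_j^2t_j\le\frac{\kappa^2}{h^2}. \tag{7}$$
Also $|W_j|\le L$, and $W_j=1$ when $I_{j1}=0$. Hence
$$W_j^2\le1+L^2I_{j1}. \tag{8}$$
Write $B=4d\kappa/(k^2h)$, so that $B\le16(1-q)d/(kN)$.

**1. Bias.** Let $\mathcal F$ be generated by the first $m$ records, and $\mathcal G$ by their pairs $(J_i,R_i)$. Let $C_j$ be the number of arrivals in cell $j$ among them. Both $C_j$ and $W_j$ are $\mathcal G$-measurable, and $W_j=0$ when $C_j=0$. Given $\mathcal G$, the averages $\bar Z_j$ with $C_j>0$ are independent, with means $\mu_j$ and variances at most $1/(4C_j)\le1/(C_j+1)$. Therefore
$$E[\hat\theta\mid\mathcal F]=E[RZ]+\sum_ju_jW_j\bar Z_j,\qquad E[\hat\theta\mid\mathcal G]=E[RZ]+\sum_ju_j\mu_jW_j.$$
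Since $E[W_j]=1-Q(t_j)$, Lemmas 1 and 2 and (7) yield
$$|E\hat\theta-\theta|=\sum_ju_j\mu_jQ(t_j)\le2B.$$

**2. Variance.** Conditioning on $\mathcal F$ and then on $\mathcal G$ splits the variance into three terms.

Given $\mathcal F$, the estimator averages at least $m$ independent terms. By (8), each has second moment at most $1+L^2\sum_ju_jI_{j1}$. Thus
$$E\operatorname{Var}(\hat\theta\mid\mathcal F)\le\frac1m+\frac{L^2}m\sum_ju_jt_j.$$

The count $C_j$ is binomial, so $E[1/(C_j+1)]\le1/(ma_j)$. By (8),
$$E\operatorname{Var}\big(E[\hat\theta\mid\mathcal F]\,\big|\,\mathcal G\big)\le\sum_ju_j^2\,E\Big[\frac1{C_j+1}+L^2I_{j1}\Big]\le\frac\kappa m+L^2\sum_ju_j^2t_j.$$

For fixed $v$, the indicators $I_{jv}$ have nonpositive covariances, because $(1-a_j-a_{j'})^{vh}\le t_j^vt_{j'}^v$ for $j\ne j'$. Hence $\operatorname{Var}(\sum_ju_j\mu_jI_{jv})\le\sum_ju_j^2t_j$. The triangle inequality for standard deviations, applied to the sum over $v$, gives
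$$\operatorname{Var}\big(E[\hat\theta\mid\mathcal G]\big)\le L^2\sum_ju_j^2t_j.$$

Add the three bounds, and use $1+\kappa=1/q$, (7), and (6):
$$\operatorname{Var}\hat\theta\le\frac1{mq}+\frac{L^2k^2}mB+\frac{L^2k^4}{2d}B^2\le\frac1{mq}+\frac{2B}{\sqrt m}+\frac{B^2}2\le\frac8N+2B^2.$$

**3. The rate.** Projection onto $[-1,1]$ does not increase the error, so
$$E[(\hat\tau-\tau)^2]\le4\Big(\frac8N+6B^2\Big)\le\frac{32}N+6144\Big(\frac{(1-q)d}{kN}\Big)^2.$$
If $d^2\le N$, this is at most $6176/N$. Otherwise $N\le\min\{n,d\}^2\le81^{2k}$, so $\ell\le11k$. The claim then follows from $6144\cdot11^2<10^6$. ∎

### Proof of Theorem 1

Attainment follows from Theorem 3 and the bound $(\hat\tau-\tau)^2\le4$.

For the converse, let $T$ have maximal risk $\rho$, and let $f$ be its conditional mean given the sample. Then $|f|\le1$. By Jensen's inequality, $E_P[(f-\tau(P))^2]\le\rho$ and $|E_Pf-\tau(P)|\le\sqrt\rho$ throughout the model.

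Lemma 3 with $t=s_1$ gives
$$s_1\le\sqrt\rho+|E_{P_{s_1}}f|\le(1+\sqrt e)\sqrt\rho\le3\sqrt\rho. \tag{9}$$
Take $b=b_0$ and apply Lemma 5 once for each category. By (5),
$$\tfrac23\,db_0\le E_{(0)}\tau-E_{(d)}\tau\le2\sqrt\rho+|E_{(0)}f-E_{(d)}f|\le2\sqrt\rho+\tfrac13\,db_0.$$
By (4), $\sqrt\rho\ge db_0/6\ge10^{-5}s_2/12$. Together with (9), this gives $\rho\ge10^{-13}(s_1^2+s_2^2)\ge10^{-13}r_{n,d,q}$. ∎

## D Interval and unrestricted-floor proofs

### Proof of Theorem 4

By Theorem 1 and Markov's inequality, the interval with center $\hat\tau$ and radius $(10^6r_{n,d,q}/\alpha)^{1/2}$, intersected with $[-1,1]$, is honest. This proves the upper bound. For the lower bound, let $\mathcal I$ be honest with maximal expected length $\lambda$, and put $\beta=1-\alpha$.

**1. The sampling scale.** For $|t|\le s_1$, apply Lemma 3 to $g=\Pr(t\in\mathcal I\mid\text{sample})$. Since $g^2\le g$, we obtain $P_0(t\in\mathcal I)\ge\beta^2/e$. Integrating over $t$ gives $\lambda\ge2\beta^2s_1/e$.

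**2. The category scale.** Use Appendix B.3 with $b=\beta b_0$, so that $db\le\beta$ and $b\le s_1^2$. Fix $t$ with $|t|\le\gamma db$. By (5), some $i$ satisfies $|E_{(i)}\tau-t|\le b$. The signs are independent, so
$$E_{(i)}[(\tau-t)^2]\le db^2+b^2\le2s_1^2.$$
Put $\delta=3s_1/\sqrt\beta$. In experiment $i$, the event $|\tau-t|>\delta$ has probability at most $\beta/3$. By honesty, the event $\operatorname{dist}(t,\mathcal I)\le\delta$ has probability at least $2\beta/3$ there.

Apply Lemma 5 to the conditional probability of this last event given the sample. Its probability in experiment $0$ is then at least $2\beta/3-db/3\ge\beta/3$. Integrating over $t$ gives
$$\lambda+2\delta\ge2\gamma db\,\beta/3\ge2\beta^2db_0/9.$$
Step 1 bounds $\delta$ by a multiple of $\lambda$ depending only on $\alpha$. With (4), this shows that $\lambda\ge c_\alpha(s_1+s_2)\ge c_\alpha\sqrt{r_{n,d,q}}$ for some $c_\alpha>0$. ∎

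### Proof of Theorem 2

**1. Upper bound.** If $N\le1$, use the zero estimator. If $N>1$ and $d\le N\ell$, use Theorem 3. If $d>N\ell$, use the sample mean of $R(2Z-1)$. Its variance is at most $1/n\le s_1^2$, and its absolute bias is at most $P(R=0)\le1-q$.

**2. A prior with bounded mean.** Put $y_i=2+16i^2$. With $\delta_y$ the unit mass at $y$, define the signed measure
$$\eta=\sum_{|i|\le K}(-1)^iw_i\,\frac{\delta_1-y_i^{-1}\delta_{y_i}}{y_i-1}.$$
For $1\le v\le K$, the quotient $(1-y_i^{v-1})/(y_i-1)$ is a polynomial in $i$ of degree below $2K$. Hence $\int y^v\,d\eta=0$ by (2). Moreover,
$$\int d\eta=\sum_i\frac{(-1)^iw_i}{y_i}\ge\frac14,\qquad\int y\,d|\eta|\le\sum_i\frac2{y_i-1}\le\frac52.$$
The total mass of $|\eta|$ therefore lies in $[1/4,5/2]$. Draw $\xi$ from the normalized $|\eta|$, and let $\varepsilon$ be the sign of $\eta(\{\xi\})$. Then $\xi\in[1,18K^2]$, the identities (3) hold, $E[\varepsilon]\ge1/10$, and $E[\xi]\le10$.

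**3. The laws.** Let $b=b_0$. Define a finite measure $\nu_{z,\sigma}$ on full records, with $S(0)=S(1)=S$ and $A$ fair in each of the following parts:

- mass $1$ on $\{X=0,\ S=1,\ R=1,\ Y(0)=Y(1)=0\}$;
- for each $x$, mass $(1-q)b$ on $\{X=x,S=0,R=0\}$, with effect $\sigma_x$;
- for each $x$, mass $qbz_x$ on $\{X=x,S=0,R=1\}$, with effect $\sigma_x$.

Its total mass is $\Lambda=1+b\sum_x(1-q+qz_x)\ge1$. When every $z_x\ge1$, the law $\nu_{z,\sigma}/\Lambda$ belongs to $\mathcal M_{d,q}$, because $Y$ is constant on cells and $qz_x/(1-q+qz_x)\ge q$. Its target satisfies $\Lambda\tau=b\sum_x\sigma_x(1-q+qz_x)$.

Define $E_{(i)}$ as in Appendix B.3, using these laws and the pair from Step 2. Then
$$E_{(i)}\Lambda\le11,\qquad E_{(0)}[\Lambda\tau]-E_{(d)}[\Lambda\tau]=2(1-q)db\,E[\varepsilon]\ge(1-q)db/5. \tag{10}$$

**4. One reversal.** Let $|f|\le1$, fix all categories but one, and vary that category's coordinate $y\in[0,18K^2]$. The product of $\Lambda$ and the expectation of $f$ equals $\Lambda^{1-n}\Phi$, where $\Phi=\int f\,d\nu_{z,\sigma}^{\otimes n}$. At $y=0$ it does not depend on the category's sign.

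Both $\nu_{z,\sigma}$ and $\Lambda$ are affine in $y$, with derivatives of norm $qb$. Also $K\le n+1$. Hence, for $0\le v\le K+1$,
$$|\Phi^{(v)}|\le(Nb)^v\Lambda^{n-v},\qquad|(\Lambda^{1-n})^{(v)}|\le(2Nb)^v\Lambda^{1-n-v}.$$
Leibniz's rule and $\Lambda\ge1$ bound the derivative of order $K+1$ of $\Lambda^{1-n}\Phi$ by $(3Nb)^{K+1}$. The Taylor expansion in the proof of Lemma 5 now gives
$$\big|E_{(i)}[\Lambda f]-E_{(i+1)}[\Lambda f]\big|\le\frac{2(54NbK^2)^{K+1}}{(K+1)!}\le2(150NbK)^{K+1}\le300\,b\,(0.012)^K\le be^{-K}.$$

**5. Conclusion.** Take $f$ and $\rho$ as in the proof of Theorem 1. By (10), $|E_{(i)}[\Lambda(f-\tau)]|\le11\sqrt\rho$. The $d$ reversals cost at most $dbe^{-K}\le1/(e+N)\le s_1$ in total. Inequality (9) did not use Assumption 1, so (10) yields
$$(1-q)db/5\le22\sqrt\rho+s_1\le25\sqrt\rho.$$
With (4) and (9), this proves the lower bound. ∎

## References

[Source] Manuscript on minimax treatment-effect estimation in balanced randomized trials with selectively observed binary outcomes, a binary surrogate, and a finite baseline alphabet. The copy consulted carries no title or author names.

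L. D. Brown and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

J. Jiao, K. Venkat, Y. Han, and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

L. Paninski (2003). Estimation of entropy and mutual information. *Neural Computation* 15.

J. W. Pratt (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56.

W. R. Schucany, H. L. Gray, and D. B. Owen (1971). On bias reduction in estimation. *Journal of the American Statistical Association* 66.

R. Špalek (2008). A dual polynomial for OR. arXiv:0803.4516.

J. Tan and V. Syrgkanis (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

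Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy (2026). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, first posted 2024.
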